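# Graph Criterion for Optimal Neural Filtering on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—The feedback architectures with which a recurrent multilayer perceptron (RMLP) converges to the minimum variance filter on a finite horizon $T\ge2$ are determined. The RMLP has one hidden layer of tanh neurons started at zero, a linear output, and feedbacks confined to the arcs of a directed graph. A fan is a list of $T$ distinct neurons from which the first can be reached in exactly $0,1,\dots,T-1$ steps, respectively. A sequence of graphs yields convergence for all filtering problems whose measurements, of any dimension, have an exponential moment if and only if the maximum number of disjoint fans tends to infinity.**

**For ring-connected neurons, convergence holds with no assumption on the measurements. On a Barron-type class of problems of unrestricted dimension, the ring with $N$ neurons has worst-case excess mean square error of order $\min(1,T^2/N)$. No architecture with $N$ neurons, or with $N$ feedback connections, improves on this by more than an absolute constant factor.**

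## I. Introduction

Optimal filtering asks for the best estimate of a function $\psi(x(t))$ of a signal, based on the measurements $y^t:=(y(1),\dots,y(t))$. Under the mean square criterion the answer is

$$\hat\psi(t)=E[\psi(x(t))\mid y^t], \tag{1.1}$$

which can seldom be computed in closed form.

In the synthetic approach of Lo [12], an RMLP is fitted to realizations of the signal and the measurements. The main theorem of [12] concerns a finite horizon and measurements with compact range. It states that the best RMLP with $N$ *fully interconnected* hidden neurons converges to (1.1) as $N\to\infty$. In the simulations of [12], a ring of neurons performed almost as well. The theorem does not cover the ring, and Lo asked which architectures approach (1.1) with the fewest neurons and connections.

Later work has relaxed the assumptions on the processes. Gonon and Ortega [7] proved $L^p$ universality of one-layer recurrent networks with linear outputs for unbounded stochastic inputs. Chen, Tao, Xu, and Yau [4] studied stochastic inputs and finite-dimensional filters. Bishop and Bonilla [3] extended Lo's theorem to noncompact measurements using deep networks, and gave time-uniform bounds under stationarity and stability assumptions. In these results the wiring is chosen to suit the proof.

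Prescribed wirings, such as cycles [10] and diagonals [13], are known to be universal when the recursion is linear and is followed by a general nonlinear readout. Lo's RMLP has no such readout. The influence of a general feedback graph has been studied numerically by Talpir and Schneidman [15]. For the controllability of linear systems, a criterion in terms of the graph alone goes back to Lin [11]. We know of no such criterion for approximation by nonlinear recurrent networks.

The purpose of this paper is to replace full interconnection in Lo's theorem by a necessary and sufficient condition. For tanh neurons started at zero, Theorem 1 shows that a single integer attached to the graph, its number of disjoint fans, decides convergence on a given horizon. Sufficiency is proved for measurements with an exponential moment, which include those of [12]. Necessity already holds for measurements with compact range, provided that all measurement dimensions are admitted.

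The main difficulty is that the same weights act at every time point. A graph satisfying the condition need not contain a long delay line, and one neuron may have to relay measurements from many different times. We overcome this by showing that, once the input directions are fixed, the sharing of the remaining weights does not limit the closed span of the outputs of a neuron fed by a cycle.

Theorem 2 treats the ring. It proves convergence without any moment condition. It also shows that, on a Barron-type class of unrestricted dimension, the ring is optimal up to an absolute constant in both neurons and feedback connections. Four examples then illustrate the criterion.

## II. MLP's with Arbitrarily Interconnected Hidden Neurons

A *feedback graph* $G$ is a finite directed graph, with loops allowed, whose vertices are the hidden neurons. An RMLP on $G$ is described, for $t=1,\dots,T$, by

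$$\beta_j(t)=\tanh\eta_j(t),\qquad \beta_j(0)=0, \tag{2.1}$$

$$\eta_j(t)=b_j+u_j\cdot y(t)+\sum_{i\to j}w_{ji}\beta_i(t-1), \tag{2.2}$$

$$\alpha(t)=c_0+\sum_j c_j\beta_j(t), \tag{2.3}$$

where $b_j,w_{ji}\in\mathbb R$, $u_j\in\mathbb R^m$, and $c_0,c_j\in\mathbb R^k$. The complete graph gives the fully interconnected RMLP. The ring $\mathcal R_N$, in which each of $N$ neurons feeds its two neighbors, gives the ring-connected RMLP of [12].

A *filtering problem* with horizon $T$ consists of random vectors $x(t)$ and $y(t)\in\mathbb R^m$, $1\le t\le T$, and an $\mathbb R^k$-valued Borel function $\psi$ with $E\|\psi(x(t))\|^2<\infty$. The dimensions are part of the problem, and no model relating $x$ and $y$ is assumed. We put

$$r(G)=\inf\ \frac1T\sum_{t=1}^T E\|\alpha(t)-\hat\psi(t)\|^2, \tag{2.4}$$

the infimum being over all weights. This is the least excess of the network's mean square error over that of (1.1). Since weights may be zero, adding neurons or arcs to $G$ cannot increase $r(G)$.

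A random vector $X$ is called *light* if $E e^{\delta\|X\|}<\infty$ for some $\delta>0$. Bounded vectors, Gaussian vectors, and linear combinations of light vectors are light.

A *walk* follows the arcs and may repeat neurons, and its length is its number of steps. A *path* is a walk without repeated neurons. A loop counts as a cycle. Let $W_\ell(i,j)$ be the number of walks of length $\ell$ from $i$ to $j$, and let

$$A_\ell(j)=\{i: W_\ell(i,j)>0\},\qquad A_0(j)=\{j\}.$$

By induction on $t$, the activation $\beta_j(t)$ is a function of the variables

$$u_i\cdot y(t-\ell),\qquad 0\le \ell<t,\quad i\in A_\ell(j). \tag{2.5}$$

*Definition:* A *fan* is a list $(v_0,\dots,v_{T-1})$ of distinct neurons with $v_\ell\in A_\ell(v_0)$ for each $\ell$. The largest number of pairwise disjoint fans in $G$ is denoted by $\nu_T(G)$.

Disjointness refers only to the listed neurons. The connecting walks may overlap in any way and may pass through members of other fans.

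## III. A Criterion for Convergence to the Minimum Variance Filter

*Theorem 1:* Fix $T\ge2$ and consider the RMLP's (2.1)–(2.3).

1) *For every filtering problem with horizon $T$ and light measurements, and every $\epsilon>0$, there is an integer $K$ such that $r(G)<\epsilon$ for every graph $G$ with $\nu_T(G)\ge K$.*

2) *For every integer $n\ge1$ there is a filtering problem with $m=nT$, $k=1$, $E\psi(x(t))^2\le1$, and measurements of compact range, such that every graph $G$ satisfies*
$$r(G)\ge \frac1T-\frac{\nu_T(G)}{n}. \tag{3.1}$$

3) *For any sequence of graphs $G_1,G_2,\dots$, the following are equivalent:*
   - *(a) $\nu_T(G_N)\to\infty$;*
   - *(b) $r(G_N)\to0$ for every problem with horizon $T$ and light measurements;*
   - *(c) $r(G_N)\to0$ for every problem with horizon $T$ and measurements of compact range.*

*Proof:* Part 1) gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. If $\nu_T(G_N)$ is bounded along a subsequence, part 2) with $n$ large contradicts (c). Hence 3) follows from 1) and 2). We prove 2) here, and 1) in Sections IV and V.

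Let $y(1),\dots,y(T)$ be independent and uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and write $y_\ell=y(T-\ell)$. For a $T$-linear form $\Theta$ on $\mathbb R^m$, write $\Theta(y)=\Theta(y_0,\dots,y_{T-1})$. Each $y_\ell$ has mean zero and identity covariance. Therefore $E\Theta(y)=0$, and $E[\Theta(y)\Theta'(y)]$ is the Euclidean inner product of the coefficient tensors.

Split the coordinates into $n$ blocks of size $T$. Let $\det_i$ be the determinant of $T$ vectors restricted to block $i$, and set

$$\Theta=(n\,T!)^{-1/2}\sum_{i=1}^n{\det}_i .$$

This form is alternating and has norm 1. Take $\psi$ to be the identity, $x(T)=\Theta(y)$, and $x(t)=0$ for $t<T$. Then $\hat\psi(T)=\Theta(y)$.

Consider any RMLP on $G$. Let $S$ be the union of a largest family of disjoint fans, so that $|S|=T\nu_T(G)$ and every fan meets $S$. Let $Q$ be the orthogonal projection onto $\{u_i:i\in S\}^\perp$, and define

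$$\Theta_Q(y)=\Theta(Qy_0,\dots,Qy_{T-1}).$$

We claim that $\Theta_Q(y)$ is orthogonal to every $\beta_j(T)$. Let $\Pi_\ell$ be the orthogonal projection onto the span of $\{u_i:i\in A_\ell(j)\}$. By (2.5), $\beta_j(T)$ is a function of the vectors $\Pi_\ell y_\ell$. Independence and reflection symmetry give

$$E[\Theta_Q(y)\mid \Pi_0y_0,\dots,\Pi_{T-1}y_{T-1}]=\Theta(Q\Pi_0y_0,\dots,Q\Pi_{T-1}y_{T-1}).$$

The right side is a linear combination of the numbers $\Theta(Qu_{v_0},\dots,Qu_{v_{T-1}})$ with $v_\ell\in A_\ell(j)$. If two of the $v_\ell$ coincide, such a number is zero because $\Theta$ is alternating. Otherwise the $v_\ell$ form a fan, so one of them lies in $S$ and has $Qu_{v_\ell}=0$. This proves the claim.

The tensor $\Theta_Q$ is an orthogonal projection of $\Theta$. Hence

$$E[(\Theta(y)-\alpha(T))\Theta_Q(y)]=\|\Theta_Q\|^2,$$

and the Cauchy–Schwarz inequality gives $E(\alpha(T)-\hat\psi(T))^2\ge\|\Theta_Q\|^2$.

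It remains to estimate $\|\Theta_Q\|$. Inserting the $m$ coordinate vectors into one slot of $\Theta$ gives $m$ tensors of squared norm $1/m$. They are mutually orthogonal, because $T\ge2$. Inserting any unit vector therefore gives squared norm $1/m$. Let $Q_\ell$ denote $Q$ acting in slot $\ell$. These projections commute, so $I-\prod_\ell Q_\ell\le\sum_\ell(I-Q_\ell)$, and

$$1-\|\Theta_Q\|^2\le T\,\frac{\operatorname{rank}(I-Q)}m\le\frac{T\nu_T(G)}n .$$

Dividing the resulting error bound by $T$ gives (3.1). ∎

The proof of part 2) applies unchanged to any bounded Borel activation function and any deterministic initial state.

## IV. Unfolding an RMLP with Shared Weights

As in [5], we prove density by studying orthogonal complements. Let $\mathcal H$ be the Hilbert space of sequences $(h_1,\dots,h_T)$ of square integrable random variables, with inner product $\sum_tE[h_th'_t]$. Four standard facts will be used.

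**(F1)** For integrable $h$, we have $E[h\mid X]=0$ if and only if $E[he^{\mathrm i\xi\cdot X}]=0$ for all real $\xi$. This property of $X$ passes to Borel functions of $X$ and to almost sure limits.

**(F2)** If $g\in L^{3/2}$ and $X$ is light, then $s\mapsto E[ge^{\mathrm is\xi\cdot X}]$ is holomorphic in a strip about the real axis. Thus $E[g\mid X]=0$ whenever $g$ is orthogonal to all monomials in $X$. The product of an $L^2$ variable and a polynomial in light variables lies in $L^{3/2}$.

**(F3)** For every finite Borel measure $\mu$ on $\mathbb R^d$, the linear combinations of the functions $z\mapsto\tanh(b+\xi\cdot z)$ are dense in $L^2(\mu)$ [8, Theorem 1].

**(F4)** Suppose that (2.1) holds with $\eta_v(t)=\delta d_v(t)+\lambda\sum_{p\to v}\beta_p(t-1)$, for given drives $d_v(t)$. As $\delta\to0$, both $\eta_v(t)/\delta$ and $\beta_v(t)/\delta$ converge pointwise to

$$\sum_{\ell<t}\sum_p W_\ell(p,v)\lambda^\ell d_p(t-\ell). \tag{4.1}$$

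If $v$ has no outgoing arc, dividing $\eta_v$ by $\delta$ affects no other neuron, and $\beta_v(t)$ then converges to the tanh of (4.1).

Fact (F4) follows by induction from $\tanh'(0)=1$. It is the familiar small-signal device, used for example in [9].

Our first lemma shows that an undriven recurrent network satisfies no polynomial identity. This will let us treat its gains at different times as free variables.

*Lemma 1:* *Let every neuron of a graph $D$ have an incoming arc. Define functions of the weights $(b,w)$ by*

$$\tau_v(0)=0,\qquad \tau_v(t)=\tanh\Big(b_v+\sum_{p\to v}w_{vp}\tau_p(t-1)\Big).$$

*Then the functions $b_v$, $w_{vp}$, and $\tau_v(t)$, $1\le t\le T$, are algebraically independent over $\mathbb C$.*

*Proof:* We use the following theorem of Ax [1]. If $f_1,\dots,f_n$ are complex power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$, then

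$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\text{Jacobian matrix of } f).$$

We argue by induction on $T$, the case $T=0$ being clear. Let $\eta_v(t)$ be the argument of tanh above, expanded at $(b,w)=0$. Take for the $f_i$ all the $w_{vp}$ and all the $2\eta_v(t)$, $1\le t\le T$.

By the induction hypothesis, these are polynomials in algebraically independent quantities. We have $\eta_v(1)=b_v$. For $t\ge2$, $\eta_v(t)$ contains a monomial $w_{vp}\tau_p(t-1)$ that occurs in no other $f_i$. Hence the $f_i$ are linearly independent.

If $D$ has $d$ neurons and $a$ arcs, then $n=a+dT$ and the Jacobian matrix has rank $d+a$. The field in Ax's theorem thus has transcendence degree at least $d+2a+dT$. It is generated by the $d+2a+dT$ elements $b_v$, $w_{vp}$, $e^{w_{vp}}$, $\tau_v(t)$, which must therefore be algebraically independent. ∎

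The next lemma separates two signals that are added at several times with the same weights.

*Lemma 2:* *Let $h\in L^2$, and let $X=(X_1,\dots,X_n)$, $Z=(Z_1,\dots,Z_n)$, and $Y$ be light random vectors. Suppose that*

$$E\big[h\mid Y,\ (Z_i+w\tanh(b+sX_i))_{i\le n}\big]=0$$

*for all real $b,s,w$. Then $E[h\mid X,Y,Z]=0$.*

*Proof:* For $\delta\ne0$, put $w=e^{-2b}/(2\delta)$. As $b\to-\infty$,

$$\delta\big(Z_i+w+w\tanh(b+sX_i/2)\big)\to e^{sX_i}+\delta Z_i .$$

By (F1), $E[h\mid Y,(e^{sX_i}+\delta Z_i)_{i\le n}]=0$.

Let $g$ be $h$ times a monomial in $Y$, and let $\zeta\in\mathbb N^n$, where $\mathbb N$ includes 0. For small $|s|$, lightness permits us to conclude that

$$E\Big[g\prod_i(e^{sX_i}+\delta Z_i)^{\zeta_i}\Big]=0 .$$

Extract the coefficient of $\delta^a$ and differentiate $j$ times at $s=0$. In multi-index notation, this gives

$$\sum_{|\gamma|=a}\binom\zeta\gamma E\big[gZ^\gamma((\zeta-\gamma)\cdot X)^j\big]=0\qquad(a,j\ge0). \tag{4.2}$$

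Here $\binom\zeta\gamma=\prod_i\binom{\zeta_i}{\gamma_i}$ is a polynomial in $\zeta$. The left side of (4.2) is thus a polynomial in $\zeta$ that vanishes on $\mathbb N^n$, so (4.2) holds for all $\zeta\in\mathbb R^n$.

For fixed real $\zeta$, consider the function

$$s\mapsto\sum_{|\gamma|=a}\binom\zeta\gamma E\big[gZ^\gamma e^{\mathrm is(\zeta-\gamma)\cdot X}\big]. \tag{4.3}$$

It is holomorphic in a strip by (F2), and all its derivatives at 0 vanish by (4.2). Hence it vanishes for every real $s$.

Now fix $\gamma^0$ with $|\gamma^0|=a$ and fix $\xi\in\mathbb R^n$. Put $\zeta=\gamma^0+\xi/s$ in (4.3) and let $s\to\infty$. The coefficient $\binom\zeta\gamma$ tends to 1 if $\gamma=\gamma^0$. Otherwise some $\gamma_i>\gamma_i^0$, and it tends to 0. The expectations are bounded by $E|gZ^\gamma|$. We obtain

$$E[gZ^{\gamma^0}e^{\mathrm i\xi\cdot X}]=0 .$$

Differentiation at $\xi=0$ shows that $h$ is orthogonal to every monomial in $(X,Y,Z)$, and (F2) completes the proof. ∎

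The two lemmas combine as follows.

*Lemma 3:* *Let $o$ be a neuron that lies on a cycle or can be reached from one. Let $d_v(t)$ be light random variables, and consider the networks (2.1) with*

$$\eta_v(t)=b_v+s_vd_v(t)+\sum_{p\to v}w_{vp}\beta_p(t-1).$$

*If $(h_t)\in\mathcal H$ is orthogonal to $(\beta_o(t))$ for all real weights $(b,s,w)$, then for every $t\le T$,*

$$E\big[h_t\mid d_v(t-\ell):\ 0\le\ell<t,\ v\in A_\ell(o)\big]=0. \tag{4.4}$$

*Proof:* It suffices to prove (4.4) for $t=T$. Indeed, (4.4) then gives $E[h_T\beta_o(T)]=0$ for all weights, and the argument can be repeated with horizon $T-1$.

Write $A_\ell=A_\ell(o)$. Let $D$ be the set of neurons that lie on a cycle or can be reached from one. No arc leaves $D$, each neuron of $D$ has an incoming arc from $D$, and the complement of $D$ is acyclic. For a set $S\supseteq D$ that no arc leaves, put

$$\phi^S_v(t)=s_vd_v(t)+\sum_{p\notin S,\ p\to v}w_{vp}\beta_p(t-1),\qquad v\in S.$$

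These variables are light. We consider the assertion that, for all weights,

$$E\big[h_T\mid \phi^S_v(T-\ell):\ 0\le\ell<T,\ v\in S\cap A_\ell\big]=0. \tag{4.5}$$

When $S$ contains all neurons, (4.5) gives (4.4). We first prove (4.5) for $S=D$, and then enlarge $S$ one neuron at a time.

*The case $S=D$.* Fix the weights that determine $\phi_v=\phi_v^D$. Multiplying $s_v$ and $w_{vp}$ by $\delta$, for $v\in D$ and $p\notin D$, gives

$$\eta_v(t)=b_v+\delta\phi_v(t)+\sum_{p\in D,\ p\to v}w_{vp}\beta_p(t-1),\qquad v\in D.$$

At $\delta=0$ the activations in $D$ are the functions $\tau_v(t)$ of Lemma 1.

The $n$th derivative of tanh is $F_n(\tanh)$, where $F_n$ is a polynomial of degree exactly $n+1$. Thus $\partial_\delta^n\beta_o(t)$ is a polynomial in the $\phi$'s, the feedback weights inside $D$, and the activations in $D$ up to time $t$. The activations are bounded, so we may differentiate under the expectation:

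$$\sum_{t=1}^T E\big[h_t\,\partial^n_\delta\beta_o(t)|_{\delta=0}\big]=0\qquad(n\ge0). \tag{4.6}$$

The left side is a polynomial with constant coefficients in the $w_{vp}$ and the $\tau_v(t)$. By Lemma 1 it is the zero polynomial.

Let $\dot\eta=\partial_\delta\eta_o(T)|_{\delta=0}$. The variable $\tau_o(T)$ occurs in (4.6) only through $\partial_\delta^n\beta_o(T)$. By the chain rule, this derivative is $F_n(\tau_o(T))\dot\eta^n$ plus terms of lower degree in $\tau_o(T)$. Taking the coefficient of $\tau_o(T)^{n+1}$ shows that $E[h_T\dot\eta^n]$ is also the zero polynomial.

The chain rule further gives

$$\dot\eta=\sum_{\ell<T}\ \sum_{v\in D\cap A_\ell}J_{v,\ell}\,\phi_v(T-\ell),$$

where $J_{o,0}=1$ and, for $\ell\ge1$,

$$J_{p,\ell}=\big(1-\tau_p(T-\ell)^2\big)\sum_{v\in A_{\ell-1},\ p\to v}w_{vp}J_{v,\ell-1}.$$

Since we have a polynomial identity, we may set all $w_{vp}=1$ and give the $\tau$'s arbitrary complex values. Choosing them successively for $\ell=1,\dots,T-1$, we can give the $J_{p,\ell}$ arbitrary positive values.

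The homogeneous polynomial

$$J\mapsto E\Big[h_T\Big(\sum J_{v,\ell}\,\phi_v(T-\ell)\Big)^n\Big]$$

therefore vanishes on the positive orthant, and hence identically. So $h_T$ is orthogonal to all monomials in these $\phi$'s, and (F2) gives (4.5) for $S=D$.

*Enlarging $S$.* Suppose that (4.5) holds for $S$ and that some neuron lies outside $S$. The complement of $S$ is acyclic, so it contains a neuron $p$ whose outgoing arcs all end in $S$. No arc leaves $S'=S\cup\{p\}$, and

$$\beta_p(t)=\tanh(b_p+\phi^{S'}_p(t)),\qquad t\ge1.$$

Fix all the $\phi_v^{S'}$. Give every arc out of $p$ the weight $w$, set $b_p=b$, and multiply $s_p$ and the weights of the arcs into $p$ by $s$. For $v\in S\cap A_\ell$ with $p\to v$ and $\ell\le T-2$, the corresponding variable in (4.5) becomes

$$\phi_v^{S'}(T-\ell)+w\tanh\big(b+s\,\phi_p^{S'}(T-\ell-1)\big).$$

Every other variable in (4.5) equals $\phi_v^{S'}(T-\ell)$. Collect these other variables in $Y$ and apply Lemma 2. We have $p\notin A_0$, and $p\in A_{\ell+1}$ exactly when $p\to v$ for some $v\in S\cap A_\ell$. The conclusion of Lemma 2 is therefore (4.5) for $S'$. ∎

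## V. Synthesizing a Filter from Disjoint Fans

We now prove part 1) of Theorem 1. We first find in $G$ many copies of one small graph sharing a common core. Some copies will encode the measurements, the core will relay the code, and other copies will read it out.

*Step 1: Reduction to a template.* Take a large family of disjoint fans. For each fan and each $\ell$, choose a walk of length $\ell$ from $v_\ell$ to $v_0$. Listing the visited neurons, walk after walk, gives a list of length $M=T(T+1)/2$. A set of at most $M$ neurons contains at most $M$ of the fans, so many of these lists have distinct underlying sets.

By the sunflower lemma of Erdős and Rado [6], every sufficiently large family of distinct sets of size at most $M$ contains any prescribed number of sets whose pairwise intersections all equal one set $C$. Among the lists so obtained, say that two have the same type if they have the same pattern of repeated entries and have the same neurons of $C$ in the same positions. The number of types is bounded in terms of $T$.

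Hence, for any $K'\ge2$, we can find $K'$ lists of one type, provided that $\nu_T(G)$ exceeds a number depending only on $K'$ and $T$. Since the fans are disjoint, no member of these $K'$ fans lies in $C$.

Thus $G$ contains, as a subgraph, a graph $H^{K'}$ consisting of $K'$ copies of a graph $H$ that share the set $C$ and are otherwise disjoint. Here $H$ has at most $M$ neurons and has a fan $(v_0,\dots,v_{T-1})$ outside $C$. Up to isomorphism there are finitely many such templates. It therefore suffices to prove, for each template, that $r(H^{K'})\to0$ as $K'\to\infty$.

Fix a template. Put $o=v_0$, and let $P$ be $H$ with $C$ deleted. Call the lag $\ell$ *private* if its chosen walk stays in $P$, and *public* otherwise.

The walk of a public lag $\ell$ has the form

$$v_\ell\rightsquigarrow p_\ell\to i_\ell\rightsquigarrow i'_\ell\to p'_\ell\rightsquigarrow o, \tag{5.1}$$

where $i_\ell$ and $i'_\ell$ are its first and last visits to $C$. Let the three walks marked $\rightsquigarrow$ have lengths $a_\ell,n_\ell,a'_\ell\ge0$. The first and third lie in $P$, and $\ell=a_\ell+n_\ell+a'_\ell+2$.

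*Step 2: Quantization.* Take a finite Borel partition of $\mathbb R^m$ and number its cells by positive integers. Let $q(t)$ be the number of the cell containing $y(t)$, and put $q(t)=0$ for $t\le0$. Along refining partitions that generate the Borel sets, martingale convergence gives

$$E[\hat\psi(t)\mid q(1),\dots,q(t)]\to\hat\psi(t)\quad\text{in }L^2 .$$

We may therefore fix the partition and approximate an arbitrary sequence $f(t)=f_t(q(1),\dots,q(t))$.

Fix a transcendental number $\lambda>0$. A *code* is a process

$$z(t)=\sum_{n\ge0}M_n\lambda^nq(t-n),\qquad t\le T,$$

with nonnegative integers $M_n$. It *carries* the lag $n$ if $M_n\ge1$. In that case, by transcendence, $q(t-n)$ is a function of $z(t)$, and this function does not depend on $t$.

*Step 3: Encoders.* Suppose that $P$ contains a walk of length $a$ from $v$ to $p$. We claim that the sequence $(q(t-a))_t$ lies in the closed span, in $\mathcal H$, of the sequences $(\beta_p(t))_t$ produced by RMLP's on $P$.

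Apply (F3) to the sum of the laws of $y(1),\dots,y(T)$. It then suffices to obtain the sequences

$$g(t)=\begin{cases}\tanh(b+u\cdot y(t-a)),&t>a,\\ 0,&t\le a.\end{cases}$$

Use only the arcs of the walk, and drive only the neuron $v$. If the walk is a path, then (F4), with unit feedback weights and $d_v(t)=b+u\cdot y(t)$, exhibits $g$ as a bounded pointwise limit.

If the walk is not a path, then $p$ can be reached from a cycle. Apply Lemma 3 with $d_v(t)=u\cdot y(t)$. Any $(h_t)$ orthogonal to the span satisfies $E[h_t\mid u\cdot y(t-a)]=0$ for $t>a$, and is therefore orthogonal to $g$. This proves the claim.

*Step 4: The relay.* Reserve one whole copy of $H$, including $C$, as a relay. Give it zero biases, zero input weights, and weight $\lambda$ on every arc.

For each public lag $\ell$, use further copies of $P$ as encoders, giving weight zero to the arcs from $C$ into them. Through the arcs $p_\ell\to i_\ell$ they supply $i_\ell$ with a drive $\delta g_\ell(t)$. By Step 3, $g_\ell(t)$ can be made arbitrarily close in $\mathcal H$ to $\lambda^{a_\ell+1}q(t-a_\ell-1)$.

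Choose increasingly accurate encoders, and for each choice take $\delta$ sufficiently small. By (F4), we obtain a sequence of finite networks along which, for every $v\in P$ and $t\le T$,

$$\frac\lambda\delta\sum_{i\in C,\ i\to v}\beta_i(t-1)\to z_v(t)\quad\text{in probability}, \tag{5.2}$$

where, with walks counted in $H$,

$$z_v(t)=\sum_{i\in C,\ i\to v}\ \sum_{\ell\text{ public}}\ \sum_{n\ge0}W_n(i_\ell,i)\,\lambda^{n+a_\ell+2}\,q(t-n-a_\ell-2).$$

Each $z_v$ is a code. By (5.1), $z_{p'_\ell}$ carries the lag $\ell-a'_\ell$. If there are no public lags, all $z_v$ are zero. The storage of a symbol string in one analog value is in the spirit of [14].

*Step 5: Readers.* Consider the networks (2.1) on $P$ with

$$\eta_v(t)=b_v+u_v\cdot y(t)+s_vz_v(t)+\sum_{p\in P,\ p\to v}w_{vp}\beta_p(t-1). \tag{5.3}$$

Let $\mathcal L\subseteq\mathcal H$ be the closed span of their sequences $(\beta_o(t))_t$.

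Finitely many such networks can be placed in fresh copies of $P$. We give the arcs from $C$ into $v$ the weight $s_v\lambda/\delta$, and the arcs back into $C$ weight zero. By (5.2), continuity, and boundedness, the resulting activations converge in $L^2$ to those of (5.3).

Hence any $k$ elements of $\mathcal L$ can be approximated simultaneously by the outputs of an RMLP on some $H^{K'}$. It remains to show that $f\in\mathcal L$ when $f$ is scalar. From now on, $A_\ell$ and $W_\ell$ refer to walks in $P$.

*Case A: $o$ lies on, or can be reached from, a cycle of $P$.* Let $(h_t)$ be orthogonal to $\mathcal L$. Fix $t$ and vectors $u_v$. Define the random vectors

$$Z=(z_v(t-\ell)),\qquad X=(u_v\cdot y(t-\ell)),$$

both indexed by $0\le\ell<t$ and $v\in A_\ell(o)$. Lemma 3, with $d_v=z_v+\delta u_v\cdot y$, gives $E[h_t\mid Z+\delta X]=0$ for every $\delta$.

The vector $Z$ takes finitely many values. If $z^0$ is one of them and $F$ is continuous with compact support, then

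$$F\big((Z+\delta X-z^0)/\delta\big)\to 1_{\{Z=z^0\}}F(X)$$

boundedly as $\delta\to0$. Hence $E[h_t\mid Z,X]=0$.

For each private $\ell<t$, the variable $u_{v_\ell}\cdot y(t-\ell)$ is a component of $X$. Because the $v_\ell$ are distinct, the vectors $u_{v_\ell}$ can be chosen independently of one another. Since $Z$ does not depend on them, (F1) gives

$$E[h_t\mid Z,\ y(t-\ell):\ell<t\text{ private}]=0 .$$

For each public $\ell<t$, the component $z_{p'_\ell}(t-a'_\ell)$ of $Z$ determines $q(t-\ell)$. Therefore $E[h_t\mid q(1),\dots,q(t)]=0$. So $(h_t)$ is orthogonal to $f$, and $f\in\mathcal L$.

*Case B: Otherwise.* Delete from $P$ the neurons that have no walk to $o$. What remains is acyclic, and $o$ has no outgoing arc in it. Let $j_L\to\cdots\to j_0=o$ be a longest walk ending at $o$. Every private lag is at most $L$. Moreover $W_i(j_i,o)\ge1$, while $W_\ell(j_i,o)=0$ for $\ell>i$ by the maximality of $L$.

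Put $\bar y(t)=(1,y(t))$ for $t\ge1$ and $\bar y(t)=0$ for $t\le0$. Apply (F4) with drives $d_v=sz_v$, adding $\theta_i\cdot\bar y(t)$ to the drive of $j_i$. We find that $\mathcal L$ contains the sequence

$$\tanh\Big(s\,z(t)+\sum_{\ell=0}^L\xi_\ell\cdot\bar y(t-\ell)\Big), \tag{5.4}$$

where

$$z(t)=\sum_{v,\ell}W_\ell(v,o)\lambda^\ell z_v(t-\ell),\qquad \xi_\ell=\lambda^\ell\sum_{i\ge\ell}W_\ell(j_i,o)\theta_i .$$

The map from the $\theta_i$ to the $\xi_\ell$ is triangular with nonzero diagonal, so the $\xi_\ell$ are arbitrary. The process $z$ is a code that carries every public lag.

Consequently the vector $\Gamma(t)=(z(t),\bar y(t),\dots,\bar y(t-L))$ determines $q(t),\dots,q(t-T+1)$ through a Borel map that does not depend on $t$. It also determines $t$, which is the number of nonzero entries in that list. Hence $f(t)=F(\Gamma(t))$ for a single bounded Borel function $F$. Applying (F3) to the sum of the laws of $\Gamma(1),\dots,\Gamma(T)$, and using (5.4), we get $f\in\mathcal L$.

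This completes the proof of Theorem 1. ∎

## VI. Numbers of Neurons and Connections

We now compare the ring with all other architectures. In the spirit of Barron [2], let $\mathcal B_T$ be the class of filtering problems with horizon $T$, $k=1$, and any $m$, for which

$$\hat\psi(t)=\int\tanh(b+\xi\cdot y^t)\,\rho_t(db,d\xi),\qquad t=1,\dots,T, \tag{6.1}$$

with signed measures $\rho_t$ of total variation at most 1.

*Theorem 2:* Let $T\ge2$ and $N\ge3$.

1) *For every filtering problem with horizon $T$, whatever the law of the measurements, $r(\mathcal R_N)\to0$ as $N\to\infty$.*

2) *For every problem in $\mathcal B_T$, $r(\mathcal R_N)\le\min(1,4T^2/N)$.*

3) *There is an absolute constant $c>0$ with the following property. For all $T$ and $N$, some problem in $\mathcal B_T$, with Gaussian measurements whose dimension depends on $T$ and $N$, satisfies*
$$r(G)\ge c\min(1,T^2/N)$$
*for every graph $G$ that has at most $N$ neurons or at most $N$ arcs.*

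*Proof:* 1) The ring contains $\lfloor N/T\rfloor$ disjoint paths of $T$ neurons. Apply Section V with $H$ such a path and $C$ empty. Only Step 2 and Case B are needed, and neither uses lightness.

2) By (5.4), a single path of $T$ neurons produces in the limit any sequence $\tanh\big(\sum_{\ell<T}\xi_\ell\cdot\bar y(t-\ell)\big)$. The constant terms at times $1,\dots,T$ are the partial sums of the first coordinates of the $\xi_\ell$, so they can be chosen independently.

Send all of them except the one at time $t_0$ to $+\infty$. The limit equals any prescribed $\tanh(b+\xi\cdot y^{t_0})$ at time $t_0$, and equals 1 at the other times. One additional path, with zero input weights and a large output weight, produces any deterministic sequence. It cancels the constants contributed by all the other paths.

Thus $nT+1$ paths can approximate, at each time, any combination of $n$ integrands of (6.1). We now use Maurey's sampling argument (see [2]). If $\rho_t\ne0$, draw $n$ independent samples from $|\rho_t|/\|\rho_t\|$ and average the corresponding integrands, each multiplied by $\|\rho_t\|$ and by the sign of $\rho_t$. The average is unbiased and has variance at most $1/n$. Some choice of samples therefore has mean square error at most $1/n$.

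If $N\ge2T^2$, take $n=\lfloor N/(2T^2)\rfloor$. Then $T(nT+1)\le N$ and $1/n\le4T^2/N$. The zero output always gives $r\le1$.

3) Let $n=\lceil4N/(T(T-1))\rceil$ and $m=nT(T-1)/2$, so that $m\ge2N$. Label the coordinate vectors of $\mathbb R^m$ as $e_{t,t',i}$, with $1\le t'<t\le T$ and $1\le i\le n$. Let the $y(t)$ be independent standard Gaussian vectors.

For $t\ge2$, define orthonormal vectors in $\mathbb R^{m(t-1)}$ by

$$\xi_{t,i}=(t-1)^{-1/2}(e_{t,1,i},\dots,e_{t,t-1,i}).$$

Take $\psi$ to be the identity, $x(1)=0$, and

$$x(t)=\frac1n\sum_{i=1}^n\tanh(1+\xi_{t,i}\cdot y^{t-1}),\qquad t\ge2.$$

This problem lies in $\mathcal B_T$, and $\hat\psi(t)=x(t)$.

In any RMLP on $G$, at most $N$ neurons have an outgoing arc. Let $\Pi$ be the orthogonal projection onto the span of their input weights, so that $\operatorname{rank}\Pi\le N$. Fix $t\ge2$, write $Y=y^{t-1}$, and let $\bar\Pi$ act as $\Pi$ on each of the $t-1$ blocks of $Y$. By (2.5), $\alpha(t)$ is a function of $\bar\Pi Y$ and $y(t)$.

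For a symmetric matrix $B$, put $\chi_B=(Y^{\mathsf T}BY-\operatorname{tr}B)/\sqrt2$. With the Frobenius norm, and for unit vectors $\xi$, elementary Gaussian calculations give

$$E\chi_B^2=\|B\|^2,\qquad E[\chi_B\mid\bar\Pi Y]=\chi_{\bar\Pi B\bar\Pi},\qquad E[\chi_B\tanh(1+\xi\cdot Y)]=\kappa\,\xi^{\mathsf T}B\xi .$$

Here $\kappa=2^{-1/2}E\tanh''(1+g)$ for a standard Gaussian $g$. We have $\kappa<0$, because $\tanh''$ is odd and negative on $(0,\infty)$, and the density of $1+g$ is larger at $z$ than at $-z$ for $z>0$.

Take $A=\sum_i\xi_{t,i}\xi_{t,i}^{\mathsf T}$ and $B=A-\bar\Pi A\bar\Pi$. Then $\chi_B$ is orthogonal to $\alpha(t)$, and $E[\chi_Bx(t)]=\kappa\|B\|^2/n$. By the Cauchy–Schwarz inequality,

$$E(\alpha(t)-x(t))^2\ge\kappa^2\|B\|^2/n^2.$$

Furthermore,

$$\|B\|^2=\|A\|^2-\|\bar\Pi A\bar\Pi\|^2\ge\|A\|^2-\|\bar\Pi A\|^2=\frac1{t-1}\sum_{t',i}\big(1-\|\Pi e_{t,t',i}\|^2\big).$$

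Summing over $t$, we obtain

$$r(G)\ge\frac{\kappa^2(m-N)}{n^2T(T-1)}\ge\frac{\kappa^2}{4n}.$$

Since $n\le1+8N/T^2\le9\max(1,N/T^2)$, the assertion holds with $c=\kappa^2/36$. ∎

The proof of parts 1) and 2) uses only $N-1$ arcs of the ring, so both parts also hold for a one-way chain.

## VII. Examples

We call a sequence of graphs *universal* if it satisfies the equivalent conditions in part 3) of Theorem 1.

*Example 1:* The complete graph, the ring, and the one-way chain on $N$ neurons all have $\nu_T=\lfloor N/T\rfloor$, the largest possible value. They are universal for every horizon.

*Example 2:* Join a central neuron in both directions to each of $N-1$ others, and give every neuron a loop. Each neuron can then influence every other within two steps. However, the arc $v_1\to v_0$ of a fan must involve the center, so $\nu_T\le1$. By (3.1), there is one problem with $m=2T^2$ for which $r\ge1/(2T)$, however large $N$ is.

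*Example 3:* Take neurons $p_1,\dots,p_n$, $o_1,\dots,o_n$, and $h$, with the arcs

$$p_i\to h,\qquad h\to h,\qquad h\to o_i,\qquad p_i\to o_i .$$

No path has more than three neurons, and all information more than one step old passes through $h$. Nevertheless $(o_i,p_i,p_{i+1},\dots,p_{i+T-2})$ is a fan, so $\nu_T\ge\lfloor n/(T-1)\rfloor$. These graphs are universal for every horizon. If the arcs $p_i\to o_i$ are removed, then $\nu_T\le1$ and universality fails for every $T\ge2$.

*Example 4:* Take more and more disjoint copies of a module in which one neuron with a loop is fed by $a$ neurons that have no incoming arcs. The looped neuron can depend on the entire past. A module contains a fan exactly when $a\ge T-1$, so these graphs are universal exactly for the horizons $T\le a+1$. Here no path has more than two neurons, and it is Lemma 2 that recovers the separate input directions of the $a$ feeding neurons.

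## VIII. Conclusion

For RMLP's with one hidden layer of tanh neurons, zero initial state, and linear output, the following have been established on a finite horizon:

1) Full interconnection in Lo's theorem can be replaced by the condition that the number of disjoint fans tends to infinity, and compact range by an exponential moment.
2) This condition is necessary when measurements of all dimensions are admitted.
3) The ring-connected RMLP converges to the minimum variance filter with no assumption on the measurements.
4) On the class $\mathcal B_T$, the ring is optimal in neurons and in feedback connections, up to an absolute constant.

These results concern the existence of good weights, not the success of a training algorithm. Two questions are left open here: the exact criterion for one fixed measurement dimension, and whether the exponential moment can be dropped for every graph.

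## References

[1] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Information Theory*, vol. 39, pp. 930–945, 1993.

[3] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, PMLR vol. 206, pp. 6956–6967, 2023.

[4] X. Chen, Y. Tao, W. Xu, and S. S.-T. Yau, "Recurrent neural networks are universal approximators with stochastic inputs," *IEEE Trans. Neural Networks and Learning Systems*, vol. 34, 2023.

[5] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Mathematics of Control, Signals, and Systems*, vol. 2, pp. 303–314, 1989.

[6] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Mathematical Society*, vol. 35, pp. 85–90, 1960.

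[7] L. Gonon and J.-P. Ortega, "Reservoir computing universality with stochastic inputs," *IEEE Trans. Neural Networks and Learning Systems*, vol. 31, pp. 100–112, 2020.

[8] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, pp. 251–257, 1991.

[9] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *Proc. Conference on Learning Theory*, PMLR vol. 125, 2020.

[10] B. Li, R. S. Fong, and P. Tiňo, "Simple cycle reservoirs are universal," *J. Machine Learning Research*, vol. 25, 2024.

[11] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, vol. 19, pp. 201–208, 1974.

[12] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, pp. 803–811, 1994.

[13] A. Orvieto, S. De, C. Gulcehre, R. Pascanu, and S. L. Smith, "Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues," arXiv:2307.11888, 2023.

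[14] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Computer and System Sciences*, vol. 50, pp. 132–150, 1995.

[15] T. Talpir and E. Schneidman, "Identifying structural design principles shaping the computational abilities of recurrent neural networks," arXiv:2606.23874, 2026.
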